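# Sustaining High Bertrand Prices Against Every No-regret Rival

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete Bertrand duopoly with equal costs and an arbitrary non-increasing demand function. Maiti, Liu, Jamieson and Ratliff (2026) proved that *some pair* of no-external-regret learners earns at least a $1/(4e^2)$ share of the monopoly utility each. They asked whether high prices can also be sustained against a no-swap-regret learner that is given in advance.

We show that they can. Against *every* no-swap-regret learner, a no-external-regret learner can secure a share of at least $1/22$ for both firms on every price grid, and a share approaching $e^{1-e}\approx0.179$ on fine grids. The constant $e^{1-e}$ is optimal for every demand function. A smaller constant share can be secured against every no-external-regret learner. Our learner knows the game, the horizon and a bound on the rival's regret, and nothing else about the rival.

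## 1 Introduction

Since Bertrand (1883), the standard prediction for two firms selling an identical good has been that undercutting removes their margins. Observed margins are often substantial, and this discrepancy is the Bertrand paradox.

One explanation is that firms learn their prices over time. Learners with vanishing external regret approach the set of coarse correlated equilibria (CCE), and a CCE can be profitable. The main theorem of Maiti et al. (2026, Theorem 2.1) shows this for every non-increasing demand function: some CCE gives each duopolist at least $1/(4e^2)\approx0.034$ of the monopoly utility.

The two learners behind that theorem are designed together. They follow a common schedule of prices and abandon it at the first mismatch. The theorem therefore says nothing about a firm whose competitor has chosen its own algorithm. Such a competitor might even minimize swap regret, which forces competitive prices when both firms do it. This leads to the question we study:

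> *How much profit can one no-regret learner sustain when it has no control over which no-regret learner it faces?*

### 1.1 Problem Setting

Two players choose prices in $\mathcal P=\{1/k,\dots,1\}$. They have a common marginal cost $c\in\mathcal P\cup\{0\}$ and face a non-increasing demand function $f:\mathcal P\to[0,1]$. Player $i$'s utility $u_i(x_1,x_2)$ is $(x_i-c)f(x_i)$ if its price is strictly lower, half of that in a tie, and zero otherwise. All utilities lie in $[-c,1-c]$.

Let $\Pi=\max_{p\in\mathcal P}(p-c)f(p)$ be the monopoly utility. We exclude the trivial case $\Pi=0$. The *share* of player $i$ under a distribution $\mathcal D$ on $\mathcal P^2$ is $U_i=\mathbb E_{\mathcal D}[u_i]/\Pi$. We measure the coarseness of the grid by
$$\delta=\frac{f(c+1/k)}{k\,\Pi}\in(0,1].$$
For a fixed cost and demand curve, $\delta=O(1/k)$. Since $f\le1$, profit at a price above cost is at most the markup, so large shares require high transaction prices.

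The game is repeated for $T$ rounds. As in Maiti et al. (2026, Appendix C.1), learners may know $T$. They randomize privately and independently. For a class $\Phi$ of maps $\mathcal P\to\mathcal P$, the regret of player 1 is
$$R_\Phi(T)=\max_{\phi\in\Phi}\sum_{t=1}^T\big[u_1(\phi(x_1^t),x_2^t)-u_1(x_1^t,x_2^t)\big],$$
and likewise for player 2. Constant maps give *external* regret, and all maps give *swap* regret. A learner has *regret bound* $r$ if $\mathbb E R_\Phi(T)\le r(T)$ against every opponent. It is *no-regret* if one can take $r(T)=o(T)$. We always assume $r(T)\ge1$.

A distribution $\mathcal D$ is a *(swap, external)-equilibrium* if player 1 cannot gain in expectation from any deviation map and player 2 cannot gain from any constant map. Every such distribution is a CCE.

We call $\mathcal D$ **enforceable against swap regret** if for every $r(T)=o(T)$ there is a no-external-regret learner for player 2 with the following property. Against *every* learner for player 1 with swap regret bound $r$, the empirical distribution of play converges in probability to $\mathcal D$. We define **enforceable against external regret** in the same way. The second property is stronger, because it covers more rivals.

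### 1.2 Our contributions

Theorem 1 gives an outcome that is enforceable against swap regret and has both shares at least $\max\{1/22,\ e^{1-e}-12\delta\}$. It strengthens Theorem 2.1 of Maiti et al. in three ways: the rival need not be chosen, the equilibrium notion is stricter, and the constant is larger on every grid. It also answers the second open question in their conclusion. Finally, it extends their Theorem 2.3, which gives a (swap, external)-equilibrium for constant demand only, with a guaranteed share of order $e^{-10}$.

Theorem 2 shows that $e^{1-e}$ is optimal, and Theorem 3 determines all enforceable pairs of positive shares in the fine-grid limit. Theorem 4 gives constant shares against arbitrary no-external-regret rivals. Theorem 5 shows that the learner must depend on the rival's regret bound.

### 1.3 Related Works

Nadav and Piliouras (2010) found profitable CCE in a continuous Bertrand game. Feldman, Lucier and Nisan (2016) studied the first-price auction with equal values, which corresponds to constant demand, and found that the best CCE gives each of two players a share of $1/e$. That is the benchmark when both learners can be chosen. We use their equal-revenue distributions and their method of bounding price tails by deviation payoffs. To handle general demand we use running maxima of profit, as Maiti et al. do.

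Brown, Schneider and Vodrahalli (2023) studied equilibria with different deviation classes for the two players. They showed that each is reached by some pair of learners. We borrow their device of falling back on a standard no-regret algorithm. They also elicit successive best responses from a generic no-regret learner at an exponential cost in time. Our growing perturbations serve a similar purpose.

Deng, Schneider and Sivan (2019) steer a learner by perturbing a mixed strategy so that its best response is unique. Arunachaleswaran et al. (2024) and Collina, Arunachaleswaran and Jagadeesan (2025) obtain high prices against no-regret sellers, the latter with perturbed equal-revenue distributions. In these steering results, the steering player is not required to have low regret.

The closest result to ours is due to Hartline, Wang and Zhang (2025). They construct an instance of imperfect price competition in which a seller with vanishing external regret leads a *mean-based* learner to high prices. We treat every demand function in the Bertrand game and assume only a regret bound on the rival. In the other direction, Nisan and Zerah (2026) rule out collusion in logit markets when both sellers belong to a class containing the mean-based and no-swap-regret learners.

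## 2 Results

Section 2.1 treats no-swap-regret rivals, and Section 2.2 treats all no-external-regret rivals. Complete proofs are in Appendix A, and the learner is constructed in Appendix B.

### 2.1 Rivals with no swap regret

Two no-swap-regret learners earn shares of at most $\delta$ (Maiti et al., 2026, Theorem 2.2). Could one carefully designed no-swap-regret learner have the same effect on all no-external-regret opponents? Our main theorem rules this out.

**Theorem 1.** *For every $k$, $c$ and non-increasing $f$, there is a (swap, external)-equilibrium that is enforceable against swap regret and satisfies*
$$\min\{U_1,U_2\}\ \ge\ \max\Big\{\frac1{22},\ e^{1-e}-12\delta\Big\}.$$
*Thus every no-swap-regret learner has a no-external-regret opponent with which it sustains high prices.*

*Proof Sketch.* Take continuous prices, $c=0$ and $f=1$. Suppose player 2 prices with tail $\Pr[x_2\ge z]=\min\{1,u/z\}$. Every $p\in[u,1)$ is then a best response. It earns $u$ and leaves $u\ln(p/u)$ to player 2. With $u=p/e$, both players earn $p/e$.

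Now let the target price $p$ vary over time with tail $\min\{1,\kappa/z\}$ on $(0,1]$. A fixed price earns player 2 at most $\kappa$, while its actual utility is $\kappa(1+\ln(1/\kappa))/e$. The two agree at $\kappa=e^{1-e}$.

The rival must be made to follow these targets. It must also cycle through them many times, since otherwise player 2 builds up regret along the way. We give the current target a small advantage that dwarfs all earlier advantages combined. We also keep one further price, the *anchor*, nearly optimal throughout. Swaps to the anchor exclude every price except the target and the anchor. The swap from the anchor to the target then excludes the anchor. $\square$

**Remark.** The enforcing learner has expected external regret $O\big(T/(\ln(T/r(T)))^{1/3}\big)$ against all opponents, with a constant depending on the game. We do not claim that this rate or the constant $1/22$ is optimal.

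The constant $e^{1-e}$ is optimal, even if the two learners are designed together. Write $\psi(v)=v(1+\ln(1/v))$, with $\psi(0)=0$.

**Theorem 2.** *For every $k$, $c$ and non-increasing $f$, every (swap, external)-equilibrium satisfies*
$$U_2\le e^{1-e}+e\delta .$$
*If $U_1>0$, it also satisfies $U_1\le e^{-U_2/U_1}\psi(U_2)+\delta$.*

When a no-swap-regret learner meets a no-external-regret learner, every limit point of the expected empirical distribution is such an equilibrium. So the best share that can be enforced for both firms is $e^{1-e}\pm O(\delta)$, whatever the demand function.

The second inequality in Theorem 2 is also sharp.

**Theorem 3.** *Let $\alpha_1,\alpha_2\in(0,1)$ satisfy $\alpha_1<e^{-\alpha_2/\alpha_1}\psi(\alpha_2)$. In every game with $\delta$ sufficiently small in terms of $(\alpha_1,\alpha_2)$, some outcome with $U_i=\alpha_i+O(\delta)$ for $i=1,2$ is enforceable against swap regret.*

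On fine grids, then, the freedom to choose the no-swap-regret rival adds nothing to the attainable pairs of positive shares.

### 2.2 Rivals with no external regret

A rival that controls only external regret cannot be disciplined by swaps. Constant shares can nevertheless be enforced.

**Theorem 4.** *For every $k$, $c$ and non-increasing $f$, some CCE with $U_1,U_2\ge1/3200$ is enforceable against external regret. If $\delta\le1/1600$, it can be chosen with*
$$U_1\ge0.076-60\delta,\qquad U_2\ge0.103-78\delta,$$
*and both bounds then exceed $1/(4e^2)$.*

*Proof Sketch.* We make every target a best response at all times. If the lowest target is $w$, this requires $u\le w$, so we take $u=\min\{w,p/e\}$. Give the targets the tail $\min\{1,w/z\}$. Player 2 then earns $w(3/e-w)$, while a fixed price earns it at most $w$. This allows $w=3/e-1$, and player 1 earns $2w/e$. $\square$

Can the same learner work for all regret bounds at once? It cannot.

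**Theorem 5.** *For every no-external-regret learner for player 2, there is a no-swap-regret learner for player 1 against which the empirical distribution converges in probability to the point mass at $(c+1/k,c+1/k)$.*

## 3 Conclusion

High prices under no-regret learning do not require two algorithms designed together. One firm can bring them about while keeping its own external regret sublinear. Against no-swap-regret rivals, the best common share on fine grids is $e^{1-e}$.

Some questions remain. Against arbitrary no-external-regret rivals, we place the best common share only between $0.076$ and $e^{1-e}$. Our learner also uses the horizon, and its average regret vanishes slowly. We have not determined whether either feature is necessary.

## A Omitted proofs

**Notation.** Put $v_i=u_i/\Pi$, $s(p)=(p-c)f(p)/\Pi$ and $p^+=p+1/k$. A distribution used as an argument of $u_i$ or $v_i$ denotes an expectation. Since $f$ is non-increasing,
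$$s(p^+)\le s(p)+\delta\qquad(c<p<1).$$

Call $p>c$ a *record* if $s(p)>s(q)$ for all $q<p$. Let $b_1<\dots<b_m$ be the records, and let $a_j=s(b_j)$ be their *levels*. Then
$$b_1=c+1/k,\qquad a_1=\delta,\qquad a_m=1,\qquad a_j<a_{j+1}\le a_j+\delta .$$
For $z\ge\delta$, let $b(z)$ be the last record with level at most $z$. For $z\in[\delta,1]$ and $q\in\mathcal P$,
$$z-\delta<s(b(z))\le z,\qquad\text{and}\qquad b(z)\ge q\ \Longrightarrow\ z\ge s(q).\tag{1}$$

For $u>0$, let $Z_u$ be a random variable with $\Pr[Z_u\ge z]=\min\{1,u/z\}$ for $z>0$. Integrating the tail gives
$$\mathbb E\min\{Z_u,a\}=u\big(1+\ln(a/u)\big)\qquad(a\ge u).\tag{2}$$

**Plans.** A *block* $(p,G,H)$ consists of a target price $p$ for player 1 and two distributions $G,H$ of player 2's price, where $p$ is a best response to $G$. Take blocks $(p_i,G_i,H_i)$, $i=1,\dots,K$, with probabilities $\lambda_i$. Their *outcome* is obtained by drawing $i$ from $\lambda$, setting $x_1=p_i$ and drawing $x_2$ from $G_i$.

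The weighted blocks form a *plan* if player 2 has no profitable constant deviation from the outcome. Player 1 best-responds in each block, so the outcome of a plan is a (swap, external)-equilibrium. We use two kinds of plan.

- In a **common** plan, every $p_j$ is a best response to every $G_i$, and $p_i$ is the unique best response to $H_i$.
- In an **anchored** plan, some price $p_*\notin\{p_1,\dots,p_K\}$ is a best response to every $G_i$, and for every $i$,
$$u_1(p_i,H_i)>u_1(p_*,H_i)>u_1(q,H_i)\quad\text{for all }q\notin\{p_i,p_*\}.\tag{3}$$

**Lemma A.1.** *The outcome of a common plan is enforceable against external regret. The outcome of an anchored plan is enforceable against swap regret.*

We prove this lemma in Appendix B. As a first example, $b_1$ is the unique best response to $b_1$. So the single block with $p=b_1$ and with $G=H$ the point mass at $b_1$ is a common plan. We call it the *Nash plan*. It gives both players the share $\delta/2$.

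The next lemma supplies the blocks for Theorems 1 and 3.

**Lemma A.2.** *Let $\delta\le1/11$ and $p_*=b_{m-1}$. In each case below there is a block $(p,G,H)$ that satisfies (3), has $p_*$ as a best response to $G$, and has the stated payoffs.*

*(a) The target $p$ is any record with level $a\in[3\delta,1-4\delta]$, and $u\in[\delta,a]$ is arbitrary. The payoffs satisfy*
$$v_1(p,G)=u,\qquad u\ln\frac au-\delta\Big(1-\frac ua\Big)\le v_2(p,G)\le u\ln\frac au .$$

*(b) The target is $p=b_1$. Both $v_1(p,G)$ and $v_2(p,G)$ are at least $(4/e-1)\delta$.*

*Proof.* Let $A=s(p_*)\ge1-\delta$.

(a) We first show that
$$\frac\delta a+\frac{a+\delta}A<1,\qquad\text{equivalently}\qquad(a+\delta)\Big(\frac1a+\frac1A\Big)<2.\tag{4}$$
The function $\delta/a+(a+\delta)/(1-\delta)$ is convex in $a$. At $a=3\delta$ it is at most $1/3+2/5$. At $a=1-4\delta$ it equals $1+\frac{\delta}{1-4\delta}-\frac{2\delta}{1-\delta}$, which is below $1$ because $\delta<1/7$. This proves (4). In particular $s(p^+)\le a+\delta<A$, so $p^+<p_*$.

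Let $G$ be the law of
$$y=\begin{cases}b(Z_u)&\text{if }Z_u<a,\\ p^+&\text{if }a\le Z_u<A,\\ p_*^+&\text{if }Z_u\ge A.\end{cases}$$
We check each price $q$ of player 1.

- If $q\le p$, then $y\ge q$ implies $Z_u\ge s(q)$, by (1) and $s(q)\le a$. Hence $v_1(q,G)\le u$. At $q=p$ the payoff is $a\cdot u/a=u$.
- If $q=p^+$, the payoff is $s(p^+)\frac u2(\frac1a+\frac1A)$, which is below $u$ by (4).
- If $p^+<q\le p_*$, the payoff is $s(q)u/A\le u$, with equality only at $p_*$.
- If $q>p_*$, the payoff is at most $u/(2A)<u$.

Thus $p$ and $p_*$ are best responses. Moreover $v_2(p,G)=\int_u^a s(b(z))\,u z^{-2}\,dz$, and (1) gives the stated bounds.

To obtain $H$, apply the same construction with $u=a$. The resulting law is supported on $\{p^+,p_*^+\}$. Every $q<p$ earns $s(q)<a$, so the best responses are exactly $p$ and $p_*$. Move a sufficiently small mass from $p_*^+$ to $p^+$. This preserves the payoff of $p$ and lowers that of $p_*$, which gives (3).

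(b) Let $G$ put mass $h=\delta/(2A-\delta)\le1/19$ on $p_*^+$ and the rest on $b_1$. Then
$$v_1(b_1,G)=\delta(1+h)/2=hA=v_1(p_*,G).$$
Prices below $b_1$ earn at most zero. Prices strictly between $b_1$ and $p_*$ earn $hs(q)<hA$. Prices above $p_*$ earn at most $h/2<hA$.

With target $b_1$, both players receive at least $\delta(1-h)/2\ge9\delta/19>(4/e-1)\delta$. To obtain $H$, decrease $h$ slightly. The payoff of $b_1$ falls at rate $\delta/2$ and that of $p_*$ at the larger rate $A$, which gives (3). $\square$

### Proof of Theorem 1

Put $\rho=e^{1-e}=0.17937\ldots$ and $\kappa=\max\{1/22,\rho-12\delta\}$. If $\delta>1/11$, the Nash plan suffices. So assume $\delta\le1/11$.

Let $\bar z=1-4\delta$ and draw $Z=\min\{Z_\kappa,\bar z\}$.

- If $Z<4\delta$, use the block of Lemma A.2(b).
- Otherwise use the block of Lemma A.2(a) with $p=b(Z)$, $a=s(p)$ and $u=a/e$. This is allowed because $3\delta<a\le1-4\delta$ by (1).

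Only finitely many blocks occur, and none has target $p_*$. In the second case, both players receive at least $a/e-\delta(1-1/e)\ge Z/e-\delta$. Combining the two cases,
$$U_1,U_2\ \ge\ W:=\frac1e\,\mathbb E\max\{Z,4\delta\}-\delta .$$

Suppose player 2 deviates to a fixed price $q$. If $q<b_1$, it earns at most zero. If $q>b_1$, then by (1) it sells only when $Z\ge s(q)$, so it earns at most $\kappa$. If $q=b_1$, it earns
$$\frac\delta2\big(1+\Pr[Z\ge4\delta]\big)\le\min\Big\{\delta,\ \frac\delta2+\frac\kappa8\Big\}.$$
It therefore suffices to prove
$$W\ge\kappa\qquad\text{and}\qquad W\ge\min\{\delta,\ \delta/2+\kappa/8\}.\tag{5}$$
Indeed, the blocks then form an anchored plan with shares at least $\kappa$, and Lemma A.1 applies.

**Case 1: $\delta\le1/88$.** Here $\delta<\kappa$, so only the first inequality in (5) needs proof. Since $\rho-1/22>11.7/88$, we have $\rho-\kappa\ge11.7\delta$. By (2) and the identity $1+\ln(1/\rho)=e$,
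$$W\ge\frac{\mathbb EZ}{e}-\delta=\kappa+\frac\kappa e\ln\frac{\rho\bar z}\kappa-\delta .$$
Using $\ln y\ge1-1/y$ and $\rho<0.18$,
$$\kappa\ln\frac{\rho\bar z}{\kappa}\ \ge\ \frac{\kappa}{\rho\bar z}(\rho\bar z-\kappa)\ \ge\ \frac{11.7-0.72}{22\cdot0.18}\,\delta\ >\ e\delta .$$
Hence $W\ge\kappa$.

**Case 2: $1/88<\delta\le1/11$.** Here $\kappa=1/22$. Put $x=4\delta\in(\kappa,4/11]$ and $\ell=\ln\frac{1-x}x$. Then $\mathbb E\max\{Z,x\}=x+\kappa\ell$, so
$$W=\Big(\frac1e-\frac14\Big)x+\frac{\kappa\ell}e .$$
As a function of $x$, $\ell$ is convex on $(0,1/2]$. Its tangent at $1/6$ gives $\ell\ge\ln5+1.2-7.2x\ge2.8-7.2x$. Since $22(1-e/4)>7$,
$$\frac{eW}\kappa\ \ge\ 7x+2.8-7.2x\ \ge\ 2.8-\frac{0.8}{11}\ >\ e .$$
Also $\ell\ge\ln(7/4)$, so
$$W-\frac\delta2-\frac\kappa8=\kappa\Big(\frac\ell e-\frac18\Big)-\Big(\frac32-\frac4e\Big)\delta\ \ge\ \frac{0.08}{22}-\frac{0.03}{11}\ >\ 0 .$$
This proves (5). $\square$

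### Proof of Theorem 2

Define $\sigma(p)=\max\{0,\ \max_{q\le p}s(q)-\delta\}\in[0,1)$. Let $y$ be a random price against which no fixed price earns a share above $u$. We claim that
$$\Pr[\sigma(y)\ge z]\le\min\{1,u/z\}\qquad(0<z\le1).\tag{6}$$
Let $b_j$ be the first record with $a_j\ge z$. Then $a_j<z+\delta$, so $\sigma(y)\ge z$ implies $y>b_j$. The price $b_j$ therefore earns at least $z\Pr[\sigma(y)\ge z]$, which proves (6).

Now take a (swap, external)-equilibrium and condition on $x_1=p$. Let $u(p)$ be player 1's conditional share. No swap is profitable, so (6) applies to the conditional law of $x_2$ with $u=u(p)$. The two shares add up to
$$s(\min\{p,x_2\})\le\delta+\min\{\sigma(p),\sigma(x_2)\}.$$
For any $L\ge0$, the conditional expectation of this sum is thus at most
$$\delta+\int_0^{\sigma(p)}\min\{1,u(p)/z\}\,dz\ \le\ \delta+e^{-L}\sigma(p)+L\,u(p).$$
Here we bounded the integrand by $1$ below $e^{-L}\sigma(p)$ and by $u(p)/z$ above it.

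Player 2 has no profitable constant deviation, so (6) also applies to $x_1$ with $u=U_2\in[0,1]$. Integrating gives $\mathbb E\sigma(x_1)\le\psi(U_2)$. Averaging over $p$,
$$U_1+U_2\le\delta+e^{-L}\psi(U_2)+LU_1 .$$
Taking $L=U_2/U_1$ gives the second claim. For the first, we may assume $U_2>0$. Taking $L=1$ gives $U_2\ln(U_2/\rho)\le e\delta$, where $\rho=e^{1-e}$. Since $v\ln(v/\rho)\ge v-\rho$ for $v>0$, we get $U_2\le\rho+e\delta$. $\square$

### Proof of Theorem 3

Put $\theta=e^{-\alpha_2/\alpha_1}$. The function $\psi$ is continuous and strictly increasing on $[0,1]$, so some $\kappa\in(0,\alpha_2)$ satisfies $\psi(\kappa)=\alpha_1/\theta$. Take $\delta\le1/11$ small enough that $4\delta\le\kappa\le1-4\delta$ and $\theta(\kappa-\delta)\ge\delta$.

Draw $Z=\min\{Z_\kappa,1-4\delta\}$. Use Lemma A.2(a) with $p=b(Z)$, $a=s(p)$ and $u=\theta a$. By (1) and (2), $\mathbb Ea=\alpha_1/\theta+O(\delta)$. Hence
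$$U_1=\theta\,\mathbb Ea=\alpha_1+O(\delta),\qquad U_2=\theta\ln(1/\theta)\,\mathbb Ea+O(\delta)=\alpha_2+O(\delta).$$
By (1), a fixed price earns player 2 at most $\kappa$, which is below $U_2$ for small $\delta$. The blocks form an anchored plan, and Lemma A.1 applies. $\square$

### Proof of Theorem 4

If $\delta>1/1600$, use the Nash plan. So assume $\delta\le1/1600$.

**Step 1: distributions with many best responses.** Set $\tau_{m+1}=0$ and, for $j=m,\dots,2$,
$$\tau_j=\min\{2/a_j-\tau_{j+1},\ 1/a_{j-1}\}.$$
By downward induction, $\tau_{j+1}\le1/a_j\le\tau_j\le1/a_{j-1}$. Call $j$ *tight* if $\tau_j+\tau_{j+1}=2/a_j$. If $j\ge3$ is not tight, then $\tau_j=1/a_{j-1}$. The recursion then gives $\tau_{j-1}=1/a_{j-1}$, so $j-1$ is tight.

For $u\ge\delta$, let $G_u$ be the law on records with $\Pr[y\ge b_j]=\min\{1,u\tau_j\}$ for $2\le j\le m$. For such $j$,
$$v_1(b_j,G_u)\le a_j\,u\,(\tau_j+\tau_{j+1})/2\le u .$$
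Equality holds throughout if $j$ is tight and $a_{j-1}\ge u$. No other price does better: $b_1$ earns at most $\delta\le u$, a non-record price above $c$ earns no more than the preceding record, and prices at most $c$ earn at most zero. Hence
$$j\text{ tight and }a_{j-1}\ge u\quad\Longrightarrow\quad b_j\text{ is a best response to }G_u\text{ and earns }u.\tag{7}$$

Because $\tau_i\ge1/a_i$ for $2\le i\le m$, the law $G_u$ stochastically dominates that of $b(Z_u)$. Since $s$ increases along records, the total share at $(b_j,G_u)$ is at least $\mathbb E\min\{a_j,Z_u\}-\delta$. Under the hypothesis of (7), formula (2) therefore gives
$$v_2(b_j,G_u)\ge u\ln(a_j/u)-\delta.\tag{8}$$

**Step 2: the blocks.** Put $\beta=3/e-1$, $w=\beta-81\delta>1/20$ and $\bar z=1-3\delta>ew$. Draw $Y=\min\{Z_w,\bar z\}$, and let $i$ be the first index with $a_i\ge Y+\delta$. Then
$$i\ge2,\qquad a_{i-1}\ge Y,\qquad a_i<Y+2\delta<1,\qquad a_{i+1}<Y+3\delta\le1 .$$
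Let $j$ be the first tight index in $\{i,i+1\}$. It satisfies $2\le j<m$ and
$$w\le Y\le a_{j-1}<a_j<Y+3\delta .$$

Use the block with target $b_j$, with $G=G_u$ for $u=\min\{w,a_j/e\}$, and with $H$ the point mass at $b_j^+$. Only finitely many blocks occur. Each has $\delta\le u\le w\le a_{j-1}$, so by (7) every target is a best response in every block.

Against $H$, a price $q\le b_j$ earns $s(q)$, the price $b_j^+$ earns at most $(a_j+\delta)/2<a_j$, and higher prices earn zero. So $b_j$ is the unique best response to $H$.

**Step 3: shares and deviations.** By (7) and (2),
$$U_1\ge\mathbb E\min\{w,Y/e\}=2w/e\ge0.076-60\delta .$$
Define the increasing function $g$ by $g(z)=z/e$ for $z\le ew$ and $g(z)=w\ln(z/w)$ for $z\ge ew$. By (8), $U_2\ge\mathbb Eg(Y)-\delta$, and
$$\mathbb Eg(Y)=g(w)+\int_w^{\bar z}g'(z)\,\frac wz\,dz=w\Big(\frac3e-\frac w{\bar z}\Big).$$
Since $\beta-w/\bar z\ge\beta\bar z-w\ge80\delta$, we have $\mathbb Eg(Y)\ge w+80\delta w\ge w+4\delta$. Therefore
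$$U_2\ge w+3\delta\ge0.103-78\delta .$$

If player 2 deviates to $q$, it sells only when $q\le b_j$, which implies $Y>s(q)-3\delta$. When $s(q)>3\delta$, the deviation thus earns at most
$$3\delta+(s(q)-3\delta)\Pr[Y>s(q)-3\delta]\le3\delta+w .$$
When $s(q)\le3\delta$, the same bound is immediate. The blocks form a common plan, and Lemma A.1 applies. $\square$

### Proof of Theorem 5

Let $r_2=o(T)$ be player 2's regret bound, and put $M=\lceil\sqrt{Tr_2}\rceil$. Player 1 posts $b_1$ until player 2 has posted a different price in $M$ rounds. It then runs a no-swap-regret algorithm (Blum and Mansour, 2007). Since $b_1$ is a best response to itself, the first stage contributes at most $M=o(T)$ to swap regret. So this learner has no swap regret.

Against the constant price $b_1$, each round in which player 2 departs from $b_1$ adds at least $\delta\Pi/2$ to its regret relative to $b_1$. The expected number of departures is therefore at most $2r_2/(\delta\Pi)=o(M)$. By Markov's inequality, with probability tending to one there are fewer than $M$ departures and player 1 never switches. $\square$

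## B Additional Technical Details

### B.1 A no-regret learner that enforces a plan

We prove Lemma A.1. Fix a common or anchored plan with $K$ blocks and outcome $\mathcal D$. Choose $\gamma\in(0,1]$ no larger than any of the strict utility gaps required of the $H_i$. Implied constants depend only on the game and the plan. Recall that any two utilities differ by at most $1$.

Write $r=r(T)$ and set
$$N=\big\lfloor(\ln(T/r))^{1/3}\big\rfloor,\qquad J=NK,\qquad\eta=N^{-3},\qquad\varepsilon_j=\eta^{J+1-j},\qquad Q=\frac2{\gamma\eta^J}.$$
Then $N\to\infty$ and $N\le(\ln T)^{1/3}$. We take $T$ large throughout. Since $\ln(JQ^JN^2)=O(N^2\ln N)$ while $\ln(T/r)\ge N^3$,
$$rJQ^J\le T/N^2.\tag{9}$$

**The script.** Split the horizon into $N$ equal cycles. Split each cycle into $K$ phases in proportions $\lambda_1,\dots,\lambda_K$, and round all endpoints down. A phase belonging to block $i$ then has length within $1$ of $\lambda_iT/N$.

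Number the phases $j=1,\dots,J$ in time order. If phase $j$ belongs to block $i$, its target is $p_i$, and player 2 draws its prices independently from
$$F_j=(1-\varepsilon_j)G_i+\varepsilon_jH_i .$$

**The learner.** Player 2 follows the script until its external regret over the rounds so far exceeds $5T/N$. If that happens, it runs Hedge for the remaining rounds. Over at most $T$ rounds, Hedge has expected external regret $O(\sqrt{T\ln k})$ against any adaptive opponent (Cesa-Bianchi and Lugosi, 2006, Chapter 4). Against every opponent, our learner's expected external regret is therefore at most
$$5T/N+1+O(\sqrt{T\ln k})=O(T/N)=o(T).$$

It remains to prove convergence against a rival with regret bound $r$. In Steps 1–3 we run the script for all $T$ rounds, without the switch to Hedge.

**Step 1: a constraint at the end of each phase.** Let $n_l(q)$ be the expected number of rounds of phase $l$ in which the rival posts $q$. Fix a phase $j$. Let $\phi$ be a map in the rival's deviation class such that $u_1(\phi(q),F_j)\ge u_1(q,F_j)$ for all $q$. We claim that
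$$\sum_{l\le j}\sum_q n_l(q)\big[u_1(\phi(q),F_l)-u_1(q,F_l)\big]\le r.\tag{10}$$

Consider the opponent that follows the script through phase $j$ and then keeps drawing from $F_j$ until round $T$. Its price in each round is independent of the rival's price in that round. So the left side of (10) is the rival's expected gain from $\phi$ through phase $j$. Every later round has nonnegative expected gain. The total expected gain is at most $r$, which proves (10).

**Step 2: the rival follows the targets.** Let $X$ count the rounds in which the rival's price differs from the current target. We show that $\mathbb EX=O(T/N^2)$. Fix a phase $j$ with target $p$.

*Common plans.* Take $\phi\equiv p$. The price $p$ is a best response to every $G_i$. So each bracket in (10) with $l<j$ is at least $-\varepsilon_l\ge-\eta\varepsilon_j$. For $l=j$ and $q\ne p$, the bracket is at least $\gamma\varepsilon_j$. Hence
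$$\sum_{q\ne p}n_j(q)\le\frac{r+\eta\varepsilon_jT}{\gamma\varepsilon_j}\le rQ+\frac{\eta T}\gamma .$$

*Anchored plans.* First let $\phi$ fix $p$ and send every other price to $p_*$. The anchor is a best response to every $G_i$, so the same argument together with (3) gives
$$\sum_{q\notin\{p,p_*\}}n_j(q)\le rQ+\frac{\eta T}\gamma .$$
Next let $\phi$ send $p_*$ to $p$ and fix all other prices. Put $B_j=r+\sum_{l\le j}n_l(p_*)$, with $B_0=r$. The bracket at $q=p_*$ is at least $-1$ for $l<j$ and at least $\gamma\varepsilon_j$ for $l=j$. So (10) gives $\gamma\varepsilon_j\,n_j(p_*)\le B_{j-1}$. It follows that $B_j\le QB_{j-1}$, and hence
$$\sum_{j\le J}n_j(p_*)\le rQ^J.$$

For either kind of plan, sum over the phases and use (9) and $J\eta=K/N^2$. This gives $\mathbb EX=O(T/N^2)$. By Markov's inequality, $X\le T/N$ with probability $1-O(1/N)$.

**Step 3: player 2's regret stays small.** Let $p^t$ be the target in round $t$. For a fixed price $q$, the variables
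$$D_t(q)=u_2(p^t,q)-u_2(p^t,x_2^t)$$
are independent and lie in $[-1,1]$, and we bound their partial sums.

Suppose first that $x_2^t$ were drawn from the unperturbed law $G_i$ of the current block. Player 2 has no profitable constant deviation from $\mathcal D$, so the means over a full cycle would sum to at most $K$, the rounding error. Replacing $G_i$ by $F_j$ changes each mean by at most $\eta$. An unfinished cycle has at most $T/N+1$ rounds. Thus every partial sum of the $D_t(q)$ has mean at most
$$NK+\eta T+T/N+1 .$$

By Kolmogorov's inequality and a union bound over $q$, with probability at least $1-kN^2/T$ no partial sum exceeds its mean by more than $T/N$. Replacing the targets by the rival's actual prices changes a partial sum by at most $2X$. So with probability $1-O(1/N)$, player 2's external regret is at all times at most
$$4T/N+NK+\eta T+1\le5T/N .$$

**Step 4: convergence.** Couple the learner with the script by using the same randomness. On the event of Step 3 the learner never switches, so the two runs coincide. On that event, $(x_1^t,x_2^t)=(p^t,x_2^t)$ in all but $T/N$ rounds.

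Under the script, the pairs $(p^t,x_2^t)$ are independent. Their average law is within $\eta+J/T$ of $\mathcal D$ in total variation. By Chebyshev's inequality, their empirical distribution converges in probability to $\mathcal D$, and hence so does the empirical distribution of play. None of these bounds depends on the rival except through $r$. $\square$
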